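# Beating vertex enumeration for linear tarification with a fixed number $m\ge3$ of tariff arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent owns $m$ arcs of a network and sets a price per unit of demand on each of them, after which $n$ clients take shortest paths. For fixed $m$, revenue-maximizing prices can be found in polynomial time, but the known algorithms inspect on the order of $n^m$ candidate solutions or more.

We show that for every fixed $m\ge3$ there is an $\varepsilon_m>0$ such that instances with $L$-bit integer data can be solved exactly and deterministically in time $n^{m-\varepsilon_m}L^{O(1)}$, after $O(n)$ shortest path computations. The constant $\varepsilon_m$ is very small, and the degree of the polynomial in $L$ depends on $m$.

*Subject Classification:* Network Pricing, Bilevel Optimization, Exact Algorithms.

## 1 Introduction

In the tarification problem a leader prices some of the arcs of a network. The costs of the other arcs are known. Every client then buys a cheapest path for its demand, and the leader collects the payments made on his arcs. The model is due to Labbé et al. [11], and Roch et al. [15] showed that it is $\mathcal{NP}$-hard already for one client and nonnegative tariffs.

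Van Hoesel et al. [10] proved that the problem with linear tariffs is polynomial when the number $m$ of tariff arcs is fixed. For $n$ clients they solve $O(n^{4^m})$ linear programs. Later work brought the number of candidates down to $O(n^m)$. Bilò et al. [3] did so for clients with a common source. For that case Cabello [5] obtained the running time $O(n^m\log^{m-1}n)$, plus a term linear in the number of arcs, with one client per node. Bui et al. [4] handle arbitrary sources by enumerating the load vectors of the tariff arcs. For unit demands there are $(n+1)^m$ of these, and each requires a linear program.

Enumeration cannot do better, because the revenue function may have $\Theta(n^m)$ linear pieces. This happens already when every tariff arc has $n/m$ clients of its own. In this paper we obtain an exponent below $m$. For each fixed $m\ge3$ and integer data of $L$ bits, we solve the problem with $O(n)$ shortest path computations and $n^{m-\varepsilon_m}L^{O(1)}$ further time. The network, the sources, the demands and the competitors' pricing strategies are arbitrary. Whenever $L=n^{o(1)}$, this saves a polynomial factor over enumeration. To our knowledge, no exponent below $m$ was known before, even for a common source.

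The algorithm has an algebraic part and a geometric part. The algebraic part evaluates many short sums of products at almost constant cost each. It is inspired by Alman and Vassilevska Williams [1], who recently used thin matrix products to speed up 3SUM and all-pairs shortest paths. Our Lemma 4 also gives a polynomial speed-up for counting hypercliques. Such speed-ups for hyperclique problems were obtained in late 2026, as reported in [17]. We have not seen those proofs and claim no priority for the lemma, which we derive from a theorem of Coppersmith [6]. The geometric part makes this tool applicable to tarification. It has to cope with switching values that lie on no small grid, with clients that have many options, and with products of loads and tariffs in the objective.

Section 2 sets up the model and Section 3 contains the algebra. Section 4 solves an auxiliary problem in three variables, and Section 5 reduces tarification to that problem.

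## 2 Model

We use the model of [10]. The arcs of a directed graph are divided into tariff arcs $T$, with $|T|=m$, and fixed cost arcs. There is a set $K$ of $n$ clients. Client $k$ sends a positive integer demand $d_k$ from its source to its destination. A fixed cost arc $a$ costs this client a known nonnegative integer $\gamma_a(d_k)$. A tariff arc $a$ costs $t_ad_k$, where the leader chooses $t_a\ge0$. Each client has a path without tariff arcs. Among its shortest paths it takes one that pays the leader most. The leader maximizes the total payment.

For $S\subseteq T$ write $t(S)=\sum_{a\in S}t_a$. Let $c_k(S)$ be the least fixed cost of a path for client $k$ whose tariff arcs all belong to $S$. These numbers are obtained from $2^mn$ shortest path computations, and the network is not needed afterwards.

Let $L$ bound the bit lengths of $n$, the $d_k$ and the $c_k(S)$. The notation $\tilde O$ hides a factor $L^{O(1)}$. All implied constants may depend on $m$. The bit length of a rational number counts its numerator and its denominator.

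For any $t\in\mathbb R^m$, let $S_k(t)$ be the set that minimizes the *cost* $c_k(S)+d_kt(S)$. Ties go to the larger $t(S)$, or equivalently to the smaller $c_k(S)$. Remaining ties are settled by a fixed order of the sets. Define

$$R(t)=\sum_{k\in K}d_k\,t(S_k(t)).\tag{1}$$

Comparison with $S=\emptyset$ shows that $R(t)\le\sum_kc_k(\emptyset)$ for all $t\in\mathbb R^m$.

**Lemma 1.** *For $t\ge0$, the revenue of the leader is $R(t)$.*

*Proof.* A path whose set of tariff arcs is $S$ has length at least $c_k(S)+d_kt(S)$. A path attaining $c_k(S)$ has length at most this number. So the minimum cost of a set equals the length of a shortest path. The tariff arcs of a shortest path therefore form a minimizing set. Conversely, for a minimizing set $S$, a path attaining $c_k(S)$ is shortest and pays exactly $d_kt(S)$. Hence the largest payments agree. $\square$

The *switching values* are $\theta_k(S,S')=(c_k(S')-c_k(S))/d_k$. Let $Y$ consist of all switching values and $0$, so that $|Y|=O(n)$. Call $t\ge0$ a *candidate* if there are linearly independent $\nu_1,\dots,\nu_m\in\{0,\pm1\}^m$ with $\nu_i\cdot t\in Y$ for all $i$.

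**Lemma 2.** *Some candidate is optimal.*

*Proof.* Given $t\ge0$, put $S_k=S_k(t)$. The polyhedron

$$\{t'\ge0:\ t'(S_k)-t'(S')\le\theta_k(S_k,S')\ \text{ for all }k\in K,\ S'\subseteq T\}$$

is pointed and contains $t$. On it, the linear function $\sum_kd_kt'(S_k)$ is at most $R(t')$, and so is bounded above. It attains its maximum at a vertex $t^*$. This vertex is a candidate, and $R(t^*)\ge R(t)$. There are finitely many candidates, so one of them is optimal. $\square$

The following use of range searching extends an idea of Cabello [5].

**Lemma 3.** *After $\tilde O(n)$ preprocessing, for any $t$ with $O(L)$ bits we can compute in time $\tilde O(1)$ the total demand of the clients with $S_k(t)=S$, for every $S$. In particular, we can compute $R(t)$.*

*Proof.* We have $S_k(t)=S$ exactly when $t(S)-t(S')\le\theta_k(S,S')$ for all $S'\ne S$, with strict inequality if a tie would go to $S'$. Which inequalities are strict depends only on $t$. So the total demand is an orthogonal range sum over the $n$ points $(\theta_k(S,S'))_{S'\ne S}$ with weights $d_k$. In fixed dimension, a range tree answers such queries in polylogarithmic time after $n\log^{O(1)}n$ preprocessing [2]. $\square$

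## 3 Thin Sums of Products

Let $X=X_1\times\dots\times X_J$ be a product of finite sets. A *thin sum* of length $D$ with $J$ factors is a function

$$C(x)=\sum_{\omega=1}^D\ \prod_{j=1}^Jf_{j,\omega}(x),\tag{2}$$

where $f_{j,\omega}:X\to\{0,1\}$ does not depend on $x_j$. We call $x_j$ the *free variable* of factor $j$. A *step* is one evaluation of some $f_{j,\omega}$, or one operation on numbers of $O(\log|X|)$ bits. We write $[q]=\{1,\dots,q\}$.

We use Coppersmith's theorem [6] in the following form. For every $\delta>0$, an $M\times M^{1/10}$ matrix and an $M^{1/10}\times M$ matrix can be multiplied with $O(M^{2+\delta})$ arithmetic operations over $\mathbb Q$. The algorithm applies one fixed bilinear scheme recursively. On integer entries of $O(\log M)$ bits, all its intermediate numbers therefore have $O(\log M)$ bits.

Identity (3) below is of the kind used in Pan's trilinear aggregation [14] and in coded caching [12].

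**Lemma 4.** *For all $J\ge1$ and $\delta>0$ there is an integer $c\ge1$ with the following property. If $D\ge2$ and $|X_j|\ge D^c$ for all $j$, then all values of (2) can be computed in $O(|X|D^\delta)$ steps.*

*Proof.* It suffices to treat one choice of sizes $|X_j|\le D^{O(1)}$. Indeed, a larger set can be covered by subsets of a prescribed size whose total size is at most twice its own. Note also that the lemma applies to functions with additional variables, by fixing these in all possible ways.

We use induction on $J$. For $J=1$ the function $C$ is constant, and $c=1$ works. Let $J\ge2$, and let $c'$ be the constant for $J-1$ factors and $\delta'=\delta/33$. Put

$$M=D^{10},\qquad N=(MD)^{c'},\qquad \ell=\lceil6\log_2M\rceil.$$

Choose $M$ words of $\{0,1\}^\ell$ at pairwise distance at least $\ell/4$. The greedy choice succeeds, because a Hamming ball of radius $\ell/4$ has at most $2^{5\ell/6}$ elements. Let $E=[\ell]\times\{0,1\}$, and let $U_r\subseteq E$ be the set of pairs (position, letter) of word $r$. Then $|U_r|=|E\setminus U_r|=\ell$, and $|U_r\setminus U_s|\ge\ell/4$ for $r\ne s$.

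Put $e=\lceil\eta\ell\rceil$, where the constant $\eta\in(0,1/5]$ is so small that $\binom\ell e=O(D^{\delta/3})$. We have $e\le\ell/4$. Choose a constant $q\ge2$ so large that $q^e\ge N$.

We take $|X_1|=Mq^\ell N$, $|X_2|=q^\ell N$, and $|X_j|=N$ for $j\ge3$. These sizes are $D^{O(1)}$. Cutting $X_1$ into $M$ equal parts gives thin sums $C_1,\dots,C_M$. We identify the domain of each of them with

$$\Omega=[q]^E\times[N]^J,$$

in a way that depends on $r$. In $C_r$, the point $(u,z)\in\Omega$ stands for

$$x_1=(u|_{E\setminus U_r},\,z_1),\qquad x_2=(u|_{U_r},\,z_2),\qquad x_j=z_j\quad(j\ge3).$$

Write $C_r=\sum_\omega a_{r\omega}b_{r\omega}h_{r\omega}$, where $a$ is the first factor, $b$ is the second, and $h$ is the product of the others. Put $Z_\omega=\sum_{s=1}^Ma_{s\omega}h_{s\omega}$. Pointwise on $\Omega$,

$$C_r=\sum_\omega b_{r\omega}Z_\omega-\sum_{s\ne r}\sum_\omega(b_{r\omega}a_{s\omega})\,h_{s\omega}.\tag{3}$$

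We compute the right-hand side in three stages. Thin sums of length below $MD$ are padded with zero terms. Observe that $(MD)^{\delta'}=D^{\delta/3}$.

1. Each $Z_\omega$ is a thin sum with $J-1$ factors, whose free variables are $z_1,z_3,\dots,z_J$. By induction, all $Z_\omega$ are computed in $O(D|\Omega|D^{\delta/3})$ steps.

2. Fix all variables except $z_2$. The $M\times D$ matrix $(b_{r\omega})$ is then constant. The first sum in (3), for all $r$ and $z_2$, is the product of this matrix with the $D\times N$ matrix $(Z_\omega(z_2))$. Split it into $N/M$ products and apply Coppersmith's theorem. In total this takes $O(M^{1+\delta'}|\Omega|)$ steps.

3. The function $b_{r\omega}$ does not depend on $u|_{U_r}$, and $a_{s\omega}$ does not depend on $u|_{E\setminus U_s}$. Hence $b_{r\omega}a_{s\omega}$ does not depend on $u|_{U_r\setminus U_s}$. For each $r$, group the indices $s\ne r$ according to the set $V$ of the first $e$ elements of $U_r\setminus U_s$. There are at most $\binom\ell e$ groups. The contribution of one group to (3) is a thin sum of length at most $MD$ with $J-1$ factors. Its free variables are $u|_V,z_3,\dots,z_J$, and each of these takes at least $N$ values. By induction, this stage takes $O(M\binom\ell e|\Omega|D^{\delta/3})$ steps.

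Constructing the words and the groups takes $O(|\Omega|)$ steps, and translating indices costs a factor $O(\log D)$. Since $M|\Omega|=|X|$, the bound follows. $\square$

We now pass from sums to systems of inequalities. The rounding argument in the next proof is from [16], and choosing a modulus by counting false solutions is as in [9].

**Lemma 5.** *For all $J,r\ge1$ and $\delta>0$ there is an integer $c\ge1$ with the following property. Let $D\ge2$, $N=D^c$ and $X=\{0,\dots,N-1\}^J$. For $j\in[J]$ and $\omega\in[D]$, let $z_{j,\omega}:X\to\mathbb Q^r$ be independent of $x_j$, with values of $O(L)$ bits that are computable in time $\tilde O(1)$. Then in time $\tilde O(N^JD^\delta)$ we can find a pair $(x,\omega)$ with*

$$\sum_{j=1}^Jz_{j,\omega}(x)\ge0\tag{4}$$

*in every component, or report that there is none.*

*Proof.* If $D<L$, try all pairs. So assume $L\le D$.

Suppose that all denominators are at most $2^{L_0}$, with $L_0=O(L)$. A negative component of the sum in (4) is at most $-2^{-JL_0}$. Multiplying all entries by $J2^{JL_0}$ and rounding up therefore preserves the solutions. We may thus assume that the entries are integers of absolute value below $2^{L_1}$, with $L_1=O(L)$.

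For such integers $z_1,\dots,z_J$, put $\sigma_e=\sum_j\lfloor z_j/2^e\rfloor$. We claim that $\sum_jz_j\ge0$ if and only if $0\le\sigma_e\le J$ for some $e\in\{0,\dots,L_1\}$. One direction follows from $\sum_jz_j\ge2^e\sigma_e$. For the other, take the largest $e\le L_1$ with $\sigma_e\ge0$, and use $\sigma_{L_1}\le0$ and $\sigma_e\le2\sigma_{e+1}+J$.

Trying all values of $e$ and $\sigma_e$ in each component reduces (4) to $O(L^r)$ integer systems of the form

$$\sum_{j=1}^Jz'_{j,\omega}(x)=0,\tag{5}$$

where $z'_{j,\omega}$ is again independent of $x_j$. Fix one such system.

Let $p$ be one of the first $D^3$ primes. Let $C_p(x)$ be the number of $\omega$ for which (5) holds modulo $p$. Then

$$C_p(x)=\sum_\omega\ \sum_{\substack{\rho_1,\dots,\rho_J\in\mathbb Z_p^r\\ \rho_1+\dots+\rho_J=0}}\ \prod_{j=1}^J\mathbf 1\big[z'_{j,\omega}(x)\equiv\rho_j\big]$$

is a thin sum of length $D^{O(1)}$. A pair $(x,\omega)$ that violates (5) is counted for only $O(L)=O(D)$ primes. So some prime counts only $O(N^J/D)$ violating pairs. True solutions are counted by every prime. Hence the prime that minimizes $\sum_xC_p(x)$ has this property.

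To find this prime, write $x_1=(x_1',x_1'')$, where $x_1''$ takes $D^3$ values, and make $x_1''$ part of the summation index. This gives a thin sum of length $D^{O(1)}$ on $N^J/D^3$ points, with the same total. Apply Lemma 4 with a sufficiently small exponent, and take $c$ sufficiently large. We obtain the totals for all $D^3$ primes, and then the function $C_p$ for the best prime, in time $\tilde O(N^JD^\delta)$.

Finally, go through the points $x$ with $C_p(x)>0$, and test all $D$ values of $\omega$ at each. Stop at the first solution of (5). Only $O(N^J/D)$ points are tested in vain. $\square$

## 4 The Ridge Problem

Fix nonzero integer linear forms $\phi_j(y)=\sum_{i=1}^3\lambda_{ji}y_i$ for $j=1,\dots,J$. Constants in this section may depend on these forms. An instance of the *ridge problem* of size $n$ consists of the following data:

- nonempty sets $Y_1,Y_2,Y_3\subset\mathbb Q$ with at most $n$ elements each, and functions $w_i:Y_i\to\mathbb Q$;
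- piecewise affine functions $\psi_1,\dots,\psi_J:\mathbb R\to\mathbb R$ with at most $n$ breakpoints each;
- a threshold $\tau$.

The *pieces* of $\psi_j$ are its breakpoints and the open intervals that remain, so $\psi_j$ need not be continuous. All numbers are rationals of $O(L)$ bits, and $\log n=O(L)$. By a *point* we mean an element of $Y_1\times Y_2\times Y_3$. The task is to find a point with

$$F(y):=\sum_{i=1}^3w_i(y_i)+\sum_{j=1}^J\psi_j(\phi_j(y))\ \ge\ \tau,\tag{6}$$

or to report that there is none. A single point can be tested in time $\tilde O(1)$ by binary search.

Suppose that each $Y_i$ is cut into $p_i$ *blocks* of consecutive elements. A *box* is the convex hull of a product of blocks, one for each coordinate.

**Lemma 6.** *A plane $\sum_i\lambda_iy_i=b$ meets at most a fraction $\sum_{i:\lambda_i\ne0}1/p_i$ of the boxes. The same holds for hyperplanes in dimensions one and two. A line meets at most $p_1+p_2+p_3$ boxes.*

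*Proof.* For each $i$ with $\lambda_i\ne0$, number the blocks in the order of increasing $\lambda_iy_i$. Raising all these block numbers by one leads to a box on which the form is everywhere larger than anywhere on the old box. The boxes thus fall into chains, and the plane meets at most one box of each chain. In the first box of a chain, one of these block numbers equals $1$. This gives the first bound. The last bound holds because each block number is monotone along a line. $\square$

**Theorem 1.** *For fixed forms $\phi_1,\dots,\phi_J$ there is an $\varepsilon\in(0,1]$ such that the ridge problem can be solved deterministically in time $\tilde O(n^{3-\varepsilon})$.*

*Proof.* We use induction on $J$. For $J=0$ the problem is separable. Let $J\ge1$, and let $\varepsilon'\in(0,1]$ be valid for every choice of $J-1$ of the forms. Put

$$g=\lfloor n^\alpha\rfloor,\qquad\kappa=g^{\varepsilon'/7},\qquad\Lambda=\max_j\sum_i|\lambda_{ji}|.$$

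The constant $\alpha>0$ is chosen in Step 4. We may assume that $n$ is large and that every $\psi_j$ has a breakpoint. After scaling by $2^{O(L)}$, distinct elements of each $Y_i$ differ by at least $1$. We show that time $\tilde O(n^3/\kappa)$ suffices.

For an integer $s\ge0$, the *cubes* of scale $s$ are the sets $Q=2^su+[0,2^s)^3$ with $u\in\mathbb Z^3$. We consider only cubes that contain a point. Let $n_i(Q)$ be the number of elements of $Y_i$ in the $i$th side of $Q$.

For $v\in\mathbb Z$, the *window* of $v$ is the interval $[2^s(v-\Lambda),2^s(v+\Lambda)]$. Let $b_j(v)$ be the number of breakpoints of $\psi_j$ in it. Then $\sum_vb_j(v)=O(n)$. The window of $\phi_j(u)$ contains $\phi_j(Q)$, and we write $b_j(Q)=b_j(\phi_j(u))$.

Call $Q$ *regular* if

$$b_j(Q)\le\kappa\,n_i(Q)\quad\text{whenever }\lambda_{ji}\ne0.\tag{7}$$

Call $Q$ *small* if $n_i(Q)\le g^9$ for all $i$, and *large* otherwise.

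The *scale of a point* $y$ is the least $s\ge0$ such that, for every $j$, the value $\phi_j(y)$ is within distance $4\Lambda2^s$ of a breakpoint of $\psi_j$. It is $O(L)$. We treat each scale $s$ in turn and search all points of that scale, possibly along with other points.

**Step 1: irregular cubes.** Fix $i$ and $j$ with $\lambda_{ji}\ne0$, and fix the two coordinates of $y$ other than $y_i$. Then $v=\phi_j(u)$ determines $u_i$. If (7) fails for $i$ and $j$, then $b_j(v)>\kappa$. There are $O(n/\kappa)$ such values $v$, and we list them in advance. For each of them we check whether (7) fails. If it does, fewer than $b_j(v)/\kappa$ values of $y_i$ are concerned. So all points in irregular cubes can be listed and tested in time $\tilde O(n^3/\kappa)$.

There are at most $3n^3/g^9$ large cubes, and we list them directly. Let $Q$ be large and regular. One of the three numbers $n_i(Q)$ exceeds $g^9$. Hence there is an $e\in\{0,1,2\}$ such that none of them lies in $(g^{3e},g^{3e+3}]$. Put

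$$I=\{i:n_i(Q)>g^{3e+3}\}\ne\emptyset.$$

For $i\in I$, cut the elements of $Y_i$ in the $i$th side of $Q$ into blocks with between $g$ and $2g$ elements. We do this in a way that depends only on the side.

**Step 2: large regular cubes with $|I|=3$.** If $Q$ contains a point $y$ of scale $s$, then $b_j(Q)=0$ for some $j$. To see this, note that $s\ge1$, since all cubes of scale $0$ are small. By the minimality of $s$, some $\phi_j(y)$ is farther than $2\Lambda2^s$ from every breakpoint of $\psi_j$. The window of $\phi_j(u)$ has length $2\Lambda2^s$ and contains $\phi_j(y)$, so it contains no breakpoint.

We therefore treat only cubes with some $b_j(Q)=0$. On such a cube $\psi_j\circ\phi_j$ is affine, and we absorb it into the functions $w_i$. By Lemma 6 and (7), the range of each remaining form on a box of $Q$ contains on average at most $6\kappa g$ breakpoints. So some range contains more than $\kappa^2g$ breakpoints for only a fraction $O(1/\kappa)$ of the boxes. We test all points of these boxes.

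Every other box is an instance of size $O(\kappa^2g)$ with $J-1$ forms. By induction it takes time $\tilde O(\kappa^6g^{3-\varepsilon'})=\tilde O(g^3/\kappa)$. All cubes together have at most $n^3/g^3$ boxes, so this step takes time $\tilde O(n^3/\kappa)$.

**Step 3: large regular cubes with $|I|\le2$.** Fix the coordinates outside $I$ in all ways allowed by $Q$, and consider the $|I|$-dimensional boxes. Call $\phi_j$ *inner* if $\lambda_{ji}=0$ for all $i\notin I$. Every other form has $b_j(Q)\le\kappa g^{3e}$, by (7). Such a form is either constant on the boxes, or Lemma 6 applies to it. Thus $\psi_j\circ\phi_j$ is affine on all but a fraction

$$\kappa g^{3e}\cdot\frac{4g}{g^{3e+3}}\le\frac4g$$

of the boxes. We test all points of the exceptional boxes.

On each other box, $F$ is the sum of an affine function of $y_I$ and the function

$$F_I(y_I)=\sum_{i\in I}w_i(y_i)+\sum_{j\text{ inner}}\psi_j(\phi_j(y)).$$

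Maximizing $F$ on the points of the box is therefore a linear optimization query on the set of vectors $(y_I,F_I(y_I))$. This set lies in dimension at most three and depends only on the blocks. A set of $h$ vectors in $\mathbb R^3$ can be preprocessed with $O(h\log h)$ operations so that such a query takes $O(\log h)$ operations [8]. The sets have total size $O(n^2)$, and there are at most $n^3/g$ queries. So this step takes time $\tilde O(n^2+n^3/g)$.

**Step 4: small regular cubes.** Let $V_i$ be the set of integers $v$ for which $[2^sv,2^s(v+1))$ contains between $1$ and $g^9$ elements of $Y_i$. Let $W_j$ be the set of integers $v$ for which $b_j(v)\le g^{10}$ and $2^sv$ is within distance $5\Lambda2^s$ of a breakpoint of $\psi_j$. Each of these sets has $O(n)$ elements. If a point of scale $s$ lies in a small regular cube with index $u$, then

$$u_i\in V_i\ \text{ for all }i,\qquad\phi_j(u)\in W_j\ \text{ for all }j.\tag{8}$$

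*Hashing.* The interval $[n/g,2n/g]$ contains $\Omega(n/(g\log n))$ primes. Two distinct elements of one of our sets are congruent modulo only $O(L)$ of them. By trying all these primes, in time $\tilde O(n^2)$, we find a prime $P$ for which the sets contain only $\tilde O(ng)$ congruent pairs.

Call an element *crowded* if its residue class contains more than $g^{11}$ elements of its set. There are $\tilde O(n/g^{10})$ crowded elements. Each of them occurs in (8) for at most $n^2g^9$ points in small cubes. Indeed, the element and two suitable coordinates of $y$ determine the remaining side of the cube. We list and test all these points in time $\tilde O(n^3/g)$.

For each residue $\rho$ modulo $P$ we form lists of two kinds.

- The list $\mathcal A_i(\rho)$ holds the elements of $Y_i$ in the intervals $[2^sv,2^s(v+1))$, for all uncrowded $v\in V_i$ with $v\equiv\rho$.
- The list $\mathcal B_j(\rho)$ holds the pieces of $\psi_j$ that meet the window of an uncrowded $v\in W_j$ with $v\equiv\rho$.

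Each list has at most $g^{11}(2g^{10}+1)\le g^{22}$ entries. Pad it to length $g^{22}$ with an arbitrary element of $Y_i$ or an arbitrary piece of $\psi_j$, respectively.

We store a piece as a closed interval $[l_j,r_j]$, a slope $\sigma_j$ and an intercept $\beta_j$. To do so, we move open ends inwards by $2^{-O(L)}$ and replace infinite ends by $\pm2^{O(L)}$. All values $\phi_j(y)$ at points have $O(L)$ bits, so this does not change which of them the piece contains.

*The inequalities.* A *label* $\omega$ specifies one position in each of $J+3$ lists. There are $D=g^{22(J+3)}$ labels. For $u\in\mathbb Z^3$, a label selects an element $y_i$ from each $\mathcal A_i(u_i\bmod P)$ and a piece from each $\mathcal B_j(\phi_j(u)\bmod P)$. Consider the system

$$l_j\le\sum_i\lambda_{ji}y_i\le r_j\quad(j\in[J]),\qquad\sum_iw_i(y_i)+\sum_j\beta_j+\sum_{i,j}\lambda_{ji}\sigma_jy_i\ge\tau.\tag{9}$$

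Any solution $(u,\omega)$ of (9) gives a point with $F(y)\ge\tau$. Conversely, suppose that such a point satisfies (8) with no crowded element. Reducing the index of its cube modulo $P$ then gives a solution with $u\in\{0,\dots,P-1\}^3$.

Each summand in (9) depends on $u$ only through $u_i$ and $\phi_j(u)$, for a single pair $(i,j)$. Assign the summand to such a pair, and number the pairs $1,\dots,3J$. For the $a$th pair $(i,j)$, choose a nonzero vector $\xi_a\in\mathbb Z^3$ with $(\xi_a)_i=0$ and $\phi_j(\xi_a)=0$. This is where three dimensions are needed. The summands assigned to pair $a$ do not change when a multiple of $\xi_a$ is added to $u$.

Let $c$ be the constant of Lemma 5 for $3J$ functions, $2J+1$ inequalities and $\delta=1/(22(J+3))$. Then $D^\delta=g$. Put $N=D^c$. For any $u^0\in\mathbb Z^3$, Lemma 5 solves (9) in time $\tilde O(N^{3J}g)$ over all labels and all

$$u=u^0+\sum_{a=1}^{3J}N^{a-1}x_a\xi_a,\qquad x\in\{0,\dots,N-1\}^{3J}.\tag{10}$$

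This is the familiar passage from linear patterns to hypercliques; see for instance [7].

*Covering.* The constant $c$ does not depend on $\alpha$, so we can choose $\alpha$ such that $gN^{3J}\le n$. Then $N^{3J}\le P$. Write a vector $u\in\{0,\dots,P-1\}^3$ as

$$u=N^{3J}u'+\sum_{a=1}^{3J}N^{a-1}u^{(a)},\qquad u^{(a)}\in\Gamma:=\{0,\dots,N-1\}^3.$$

There are $O(P^3/N^{9J})$ choices for $u'$. Each $u^{(a)}$ has the form $\zeta+x_a\xi_a$, where $0\le x_a<N$, $\zeta\in\Gamma$ and $\zeta-\xi_a\notin\Gamma$. There are $O(N^2)$ such vectors $\zeta$. Hence $O(P^3/N^{3J})$ sets of the form (10) cover $\{0,\dots,P-1\}^3$. Searching all of them takes time $\tilde O(P^3g)=\tilde O(n^3/g^2)$.

The four steps cover every point of scale $s$. Summing over the $O(L)$ scales proves the theorem with $\varepsilon=\alpha\varepsilon'/7$. $\square$

## 5 Bounded Arcs Linear Tarification Problem

Let $m\ge3$. Choose linearly independent $\nu_1,\dots,\nu_m\in\{0,\pm1\}^m$, and use $y_i=\nu_i\cdot t$ as coordinates. Fix $y_4,\dots,y_m\in Y$. Then $t$ is an affine function of $y=(y_1,y_2,y_3)$, and its coefficients have a common denominator of $O(L)$ bits. We write $S_k(y)$ and $R(y)$ accordingly.

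For two subsets of $T$, the difference of their costs to client $k$ is an affine function of $y$. If this function is not constant, we call its zero set a *plane of client $k$*. Each client has $O(1)$ planes. Every such plane $H$ has an equation $\phi_H(y)=b_H$, where $\phi_H$ belongs to a finite set of nonzero integer forms that depends only on $m$. We also include in this set a form for each nonconstant function $t_a(y)$.

The set $S_k(y)$ is determined by the signs of the cost differences. The payment of a client with many options need not have the form (6). However, it does have this form away from the lines in which the client's planes meet. Overmars and Yap [13] isolate faces of codimension two for a similar purpose.

**Lemma 7.** *Let $Q$ be a box in which no two distinct planes of client $k$ have a common point, and let $y^0\in Q$. Then, for $y\in Q$ and $t=t(y)$,*

$$d_k\,t(S_k(y))=d_k\,t(S_k(y^0))+\sum_H\psi_H(\phi_H(y)).\tag{11}$$

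*The sum runs over the planes of $k$ that meet $Q$. Each $\psi_H$ is piecewise affine with the single breakpoint $b_H$, and can be computed in time $\tilde O(1)$.*

*Proof.* Let $H$ meet $Q$. The set $H\cap Q$ is convex and avoids the other planes of $k$. So every cost difference that does not vanish on $H$ has a constant nonzero sign on $H\cap Q$. Near $H\cap Q$, the choice of the client therefore depends only on the sign of $\phi_H(y)-b_H$. Call the three choices $S_H^-$, $S_H^0$ and $S_H^+$. For arbitrary $y$, let $S_H(y)$ be the one that corresponds to the sign at $y$.

By continuity, all three sets have minimum cost on $H\cap Q$. The cost difference of any two of them thus vanishes on $H\cap Q$. So this difference is identically zero, or its zero set is $H$. In both cases it is an affine function of $\phi_H(y)$. The difference of the payments differs from it by a constant, and hence is also an affine function of $\phi_H(y)$.

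Let $\chi(S)$ be the incidence vector of $S$. The function

$$y\longmapsto\chi(S_k(y))-\sum_H\chi(S_H(y))$$

is locally constant on $Q$. Indeed, near a point on no plane nothing changes. Near a point on $H$ we have $S_k(y)=S_H(y)$, and the other terms do not change. As $Q$ is connected, the function is constant.

Equating its values at $y$ and $y^0$ and taking the inner product with $d_kt$ gives (11), with

$$\psi_H(\phi_H(y))=d_k\big(t(S_H(y))-t(S_H(y^0))\big).$$

The three sets can be read off from the cost differences at any point of $H\cap Q$. $\square$

**Theorem 2.** *For every fixed $m\ge3$ there is an $\varepsilon_m>0$ with the following property. For the tarification problem with a linear pricing strategy, $m$ tariff arcs, $n$ clients and integer data of at most $L$ bits, optimal tariffs can be computed deterministically with $2^mn$ shortest path computations and*

$$n^{m-\varepsilon_m}L^{O(1)}$$

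*further time. The implied constants depend on $m$.*

*Proof.* By Lemmas 1 and 2, it suffices to find a candidate that maximizes $R$. The coordinates of a candidate have a common denominator of $O(L)$ bits, and so its revenue is a rational number of $O(L)$ bits. Distinct revenues of candidates therefore differ by at least $2^{-O(L)}$. By bisection, we need only solve $O(L)$ problems of the following kind: given $\tau\ge0$ with $O(L)$ bits, find a candidate with $R(t)\ge\tau$, or report that there is none.

There are $O(1)$ choices of $\nu_1,\dots,\nu_m$ and $O(n^{m-3})$ choices of $y_4,\dots,y_m\in Y$. Fix one of each. Discard the choice if some $t_a(y)$ is a negative constant. It remains to search the points $y\in Y^3$ with $t(y)\ge0$.

Let $\varepsilon$ be the constant of Theorem 1 for our finite set of forms. Put $h=\lfloor n^{1/3}\rfloor$ and $\kappa=h^{\varepsilon/4}$. Cut $Y$ into $O(n/h)$ blocks of at most $h$ consecutive elements. This gives $O(n^3/h^3)$ boxes.

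By Lemma 6, each plane meets $O(n^2/h^2)$ boxes. Count a plane once for each client to which it belongs. There are then $O(n^3/h^2)$ incidences between planes and boxes. After sorting the planes of each direction, we list these incidences in time $\tilde O(n^3/h^2)$.

Call a box *bad* if it meets more than $\kappa h$ planes, or if two distinct planes of one client have a common point in it. There are $O(n^3/(\kappa h^3))$ boxes of the first kind. The boxes of the second kind meet one of $O(n)$ lines, so by Lemma 6 there are $O(n^2/h)$ of them. Both kinds can be recognized from the list of incidences. Using Lemma 3, we test all points of the bad boxes in time

$$\tilde O(n^3/\kappa+n^2h^2).$$

Consider any other box, and let $y^0$ be one of its corners. Add (11) over all clients. The first terms sum to an affine function of $y$, which one query of Lemma 3 provides. There are at most $\kappa h$ other terms, and we add them up form by form. Thus $R$ has the form (6) on the box.

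To enforce $t\ge0$, add for each nonconstant $t_a(y)$ a term that equals $-1-\sum_kc_k(\emptyset)$ if $t_a(y)<0$, and $0$ otherwise. Since $R\le\sum_kc_k(\emptyset)$ everywhere, infeasible points now have negative value.

The result is a ridge problem of size $O(\kappa h)$. Its breakpoints have $O(L)$ bits. So do its other numbers, because the demands are integers and the coefficients of $t(y)$ have a common denominator. By Theorem 1, the ridge problems of all these boxes are solved in time

$$\tilde O\Big(\frac{n^3}{h^3}(\kappa h)^{3-\varepsilon}\Big)\le\tilde O(n^3\kappa^3h^{-\varepsilon})=\tilde O(n^3/\kappa).$$

Each choice of $y_4,\dots,y_m$ therefore takes time $\tilde O(n^{3-\varepsilon/12}+n^{8/3})$. The theorem follows with $\varepsilon_m=\varepsilon/12$. $\square$

## 6 Conclusion

For every fixed $m\ge3$, linear tarification can be solved with an exponent of $n$ strictly below $m$, at the price of a factor polynomial in the bit length. The result is theoretical. The saving $\varepsilon_m$ given by the proof is tiny and shrinks as $m$ grows, and the algorithm is not strongly polynomial.

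Two cases are beyond the method. For $m=2$, the product of a slope and a tariff in (9) need not be constant in any direction, so Lemma 5 does not apply. For fixed charge tariffs, the directions of the planes depend on the demands, and their number is unbounded. It would also be interesting to know whether a saving independent of $m$, or even proportional to $m$, is possible.
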